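# Beyond the Fibonacci Bound: Optimal Delay of Chunk-Based Streaming with Cooperating Senders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a homogeneous peer-to-peer streaming system where each node feeds at most $k$ neighbors, the number of peers reachable within delay $t$ grows like $\phi_k^t$, where $\phi_k<2$ is the $k$-step Fibonacci constant. This law assumes that a peer obtains each chunk from a single sender. We keep store-and-forward delivery, the neighbor limit and unconstrained downlinks, but let different senders supply different parts of a chunk. For every $k\ge2$ we characterize the resulting growth constant $\psi_k$. The minimum delay for $P$ peers is $\log_{\psi_k}P$ up to an additive constant depending on $k$, even when the upload bandwidth only equals the stream rate. The Fibonacci constant remains optimal exactly when $k\le3$. With five neighbors and half-chunk pieces, the growth rate already exceeds that of every single-sender system. As $k$ grows, $\ln\psi_k=1-2/k+O(k^{-2}\log k)$.

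## I. Introduction

Many peer-to-peer (P2P) live streaming systems cut the stream into chunks, and a peer relays a chunk only after receiving all of it. Bianchi, Blefari Melazzi, Bracciale, Lo Piccolo and Salsano [1] asked how small the delay of such a system can be when all nodes have the same upload bandwidth and feed at most $k$ neighbors. They showed that at most $O(\phi_k^t)$ peers can be reached within $t$ chunk transmission times, and described unbalanced trees that match their bound. Since $\phi_k$ approaches 2 exponentially fast, they concluded that a few neighbors give almost all the available benefit.

In [1], each copy of a chunk comes from one sender. Store-and-forward delivery does not require this. A BitTorrent peer, for instance, can request parts of a chunk from several senders, although it announces the chunk only when it is complete [2]. We call such systems *cooperative*. With no neighbor limit, cooperation spreads a single chunk to $P$ peers in time about $\ln P$ rather than $\log_2P$ [3], [4]. That schedule, however, uses a link between every pair of nodes.

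Does the gain survive when links are scarce? If so, what replaces the Fibonacci constant? And can a whole stream be delivered at the new rate with no spare bandwidth?

We answer these questions for homogeneous, stable networks with unconstrained downlinks and divisible chunks. We define a constant $\psi_k$ by a program in $k$ variables and prove three results.

- No cooperative system reaches more than $O(\psi_k^t)$ peers within delay $t$ (Theorem 1).
- We have $\psi_k=\phi_k$ for $k=2,3$ and $\psi_k>\phi_k$ for all $k\ge4$. We also compute $\psi_4$ and the asymptotics of $\psi_k$ (Theorem 2).
- For every $P$, and every upload bandwidth at least equal to the stream rate, all $P$ peers can receive the whole stream with delay $\log_{\psi_k}P+O_k(1)$ (Theorem 3).

The bound of [1] remains valid in its own model. Our results measure how much of it is due to the single-sender assumption.

Section II presents the model and the underlying trade-off. Section III derives and evaluates the bound, and Section IV attains it. Section V gives numerical comparisons, Section VI discusses related work, and Section VII concludes.

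## II. Motivation

A network consists of a source and finitely many peers. The unit of data is one chunk, and the unit of time is the time needed to upload one chunk at full bandwidth. Chunk $c=0,1,\dots$ appears at the source at time $cU$. Here $U\ge1$ is the ratio of upload bandwidth to stream rate, and it need not be an integer. The following rules are those of [1].

1. Every node, including the source, uploads at total rate at most 1.
2. Every node uploads only to a fixed set of at most $k\ge2$ neighbors.
3. A node can upload data from a chunk only when it holds the whole chunk.
4. Downlinks are unconstrained and propagation delays are zero.

The designer chooses the overlay and the schedule. A node may divide its bandwidth arbitrarily over time.

### A. Delay with one sender per chunk

If each copy has one sender, a node does best by serving its neighbors one after another. They obtain the chunk $1,2,\dots,k$ time units after it does. The number of holders therefore grows like $\phi_k^t$, where $\phi_k>1$ solves
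$$\phi_k^{-1}+\phi_k^{-2}+\dots+\phi_k^{-k}=1 .$$

### B. Delay with cooperating senders

From now on, a peer may assemble a chunk from *pieces* of arbitrary sizes sent by different nodes. Rule 3 still applies, so a piece cannot be relayed on its own.

Consider two holders of a chunk. Working separately, they create two new holders at time 1, using two links. Working together, they create a third holder at time $1/2$, and the three create a fourth at time $5/6$. This is faster but uses five links. A node that has used its $k$ links is of no further use for that chunk. Cooperation thus saves time at the expense of links, and a tight bound has to put a price on both.

## III. A Delay Bound for Cooperative Systems

As in [1], the *stream diffusion metric* $N(t)$ is the number of peers that obtain every chunk within time $t$ of its generation. Let $D_k(P)$ be the infimum, over cooperative systems with $P$ peers, of the times $t$ with $N(t)=P$.

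### A. The bound on $N(t)$

A sender has *type* $j$ if it has $j$ links not yet used for the chunk under consideration. A *team* describes the production of one copy. It is a finite list of *members*
$$(j_1,a_1),\dots,(j_d,a_d),\qquad j_i\in\{1,\dots,k\},\quad a_i\ge0,\quad \sum_i a_i=1,$$
where member $i$ has type $j_i$ and sends a piece of size $a_i$.

Given $\lambda\ge0$ and $0=V_0\le V_1\le\dots\le V_k=1$, define
$$c_j(a)=V_je^{\lambda a}-V_{j-1}\ \ge 0 .$$
The *cost* of a team is $\sum_i c_{j_i}(a_i)$. We call $V$ a *price vector at rate $\lambda$* if every team costs at least 1. One may read $V_j$ as the value of a sender of type $j$, and $\lambda$ as an interest rate. Set
$$\lambda_k=\min\{\lambda\ge0:\text{ a price vector at rate }\lambda\text{ exists}\},\qquad \psi_k=e^{\lambda_k}. \tag{1}$$
We also use the sequence $\gamma_0=0$, $\gamma_j=e^{\gamma_{j-1}-1}$, which is increasing and stays below 1.

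**Lemma 1.** *The minimum in (1) exists, and $\ln\phi_k\le\lambda_k\le\gamma_k$. There is $\eta=\eta(k)>0$ such that every price vector at a rate $\lambda\le\gamma_k$ satisfies, with $z=e^{-\lambda}$,*
$$V_j\ge z+z^2+\dots+z^j,\qquad \Delta_j:=V_j-V_{j-1}\ge\eta\qquad(1\le j\le k). \tag{2}$$

*Proof.* For all $x$ we have $\gamma_je^x=e^{\gamma_{j-1}+x-1}\ge\gamma_{j-1}+x$. Taking $\lambda=\gamma_k$ and $V_j=\gamma_j/\gamma_k$ therefore gives $c_j(a)\ge a$, so this is a price vector. The minimum exists by compactness.

The one-member team $(j,1)$ gives $V_j\ge z(1+V_{j-1})$, which yields the first inequality in (2). For $j=k$ that inequality gives $\lambda\ge\ln\phi_k$.

The team of $d$ members $(j,1/d)$ gives
$$V_je^{\lambda/d}\ge V_{j-1}+1/d. \tag{3}$$
Hence $\Delta_j\ge1+1/d-e^{\gamma_k/d}$. This is positive for large $d$ because $\gamma_k<1$. ∎

Since $c_j(a)\ge\Delta_j$, only teams with at most $1/\eta$ members matter in (1). Unless stated otherwise, we now write $\lambda=\lambda_k$, $\psi=\psi_k$ and $z=1/\psi$, and we fix a price vector $V$ at this rate.

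**Theorem 1.** *In every cooperative system with at most $k$ neighbors per node, and for every $U\ge1$,*
$$N(t)\le\psi_k^{\,t+1}/\lambda_k .$$

*Proof.* Fix a chunk and measure time from its generation. Let $T_v$ be the time at which node $v$ holds all of it, and keep only the nodes with $T_v\le t$. Discard duplicate data, so that the amounts each peer receives from its senders add up to 1.

Let $w_1,\dots,w_r$, with $r\le k$, be the receivers of $v$ in order of completion. Let $a_1,\dots,a_r$ be the amounts that $v$ gives them, and put $\sigma_i=a_1+\dots+a_i$. The first $i$ pieces are all uploaded between $T_v$ and $T_{w_i}$, so
$$T_v+\sigma_i\le T_{w_i}. \tag{4}$$
Give the $i$-th piece the type $k-i+1$. The pieces received by any one peer then form a team.

Fix $\tau\in[0,t]$ and let $A=\{v:T_v\le\tau\}$. For $v\in A$, let $q=q(v)$ be the number of indices $i\ge1$ with $T_v+\sigma_i\le\tau$. A telescoping sum and (4) give
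$$
\begin{aligned}
z^{T_v}&=V_{k-q}\,z^{T_v+\sigma_q}+\sum_{i\le q}c_{k-i+1}(a_i)\,z^{T_v+\sigma_i}\\
&\ge V_{k-q}\,z^{\tau}+\sum_{i\le q}c_{k-i+1}(a_i)\,z^{T_{w_i}} .
\end{aligned}
$$
Sum over $v\in A$. By (4), every piece received by a peer $w\in A$ appears on the right. These pieces form a team, so together they contribute at least $z^{T_w}$. After cancellation only the source remains on the left, and
$$\sum_{v\in A}V_{k-q(v)}\le\psi^\tau .$$

Call $v$ *busy* during $[T_v,T_v+\sigma_r)$. A node that is busy at time $\tau$ has $q(v)<k$, so it contributes at least $V_1\ge z$ to this sum. Hence at most $\psi^{\tau+1}$ nodes are busy at time $\tau$.

The busy intervals lie in $[0,t]$ by (4), and their total length is the number of peers kept. That number is at least $N(t)$ and at most $\int_0^t\psi^{\tau+1}d\tau\le\psi^{t+1}/\lambda$. ∎

### B. Closed form and asymptotic expressions

**Theorem 2.**

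1. *$\psi_k=\phi_k$ for $k=2,3$, and $\psi_k>\phi_k$ for every $k\ge4$.*
2. *$\psi_4=y^2=1.9703\ldots$, where $y$ is the unique root greater than 1 of*
$$2y\sqrt{y-\tfrac12}-y=\tfrac12+y^{-2}+y^{-4}. \tag{5}$$
3. *As $k\to\infty$, $\lambda_k=1-2/k+O(k^{-2}\log k)$.*

*Proof of 1.* Write $\phi=\phi_k$. At rate $\ln\phi$, try $V_j=\phi^{-1}+\dots+\phi^{-j}$. Since $\phi V_j=1+V_{j-1}\le\phi$,
$$c_j(a)=1-(1+V_{j-1})(1-\phi^{a-1})\ge\phi^a+1-\phi .$$
By convexity, a team of $d$ members costs at least $d(\phi^{1/d}+1-\phi)$.

- For $d=1$ this equals 1.
- For $d=2$ it is at least 1 exactly when $\phi\le1+\sqrt3/2=1.866\ldots$.
- For $d\ge3$ it is at least $\ln\phi+3(2-\phi)$.

For $\phi_2=1.618\ldots$ and $\phi_3=1.839\ldots$ all three are at least 1. Lemma 1 then gives $\psi_k=\phi_k$.

Now let $k\ge4$, so that $\phi>1.92$. By (2), a price vector at rate $\ln\phi$ would have $V_{k-1}\ge\phi-1$. The team $(k,\frac12),(k,\frac12)$ would then cost at most $2(\sqrt\phi+1-\phi)<1$. So no such vector exists.

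*Proof of 2.* Put $y=\sqrt{\psi_4}$. The team $(4,\frac12),(4,\frac12)$ gives $V_3\le y-\frac12$. Since $z\le V_3\le1$, there is $a\in[0,1]$ with $\psi^a=y\sqrt{V_3}$. The team $(4,a),(3,1-a)$ and (2) give
$$2y\sqrt{V_3}-V_3\ge1+V_2\ge1+y^{-2}+y^{-4}.$$
The left side increases with $V_3$ on $[0,y^2]$, so we may replace $V_3$ by $y-\frac12$. This gives (5) with "$\ge$". The left side of (5) increases with $y$ and the right side decreases. Hence $y$ is at least the root, which is $1.40369\ldots$.

Conversely, let $y$ be that root. At rate $2\ln y$, take
$$(V_1,\dots,V_4)=(y^{-2},\ y^{-2}+y^{-4},\ y-\tfrac12,\ 1)\approx(0.5075,\ 0.7651,\ 0.9037,\ 1).$$

- One-member teams cost $1$, $1$, $1.015\ldots$ and $1.066\ldots$.
- By the AM–GM inequality, a two-member team with types $i,j$ costs at least $2y\sqrt{V_iV_j}-V_{i-1}-V_{j-1}$. This equals 1 for types $\{4,4\}$ and $\{4,3\}$. It exceeds $1.006$ for $\{3,3\}$, and $1.04$ in the other seven cases.
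- For larger teams use $e^x\ge1+x$, which gives
$$c_j(a)\ge\tfrac54\bigl(1+2a\ln y+\ln\tfrac{4V_j}5\bigr)-V_{j-1}\ge0.84a+0.06$$
for each $j$. Three or more members therefore cost at least $1.02$.

So this is a price vector.

*Proof of 3.* Put $u_j=1-\lambda V_j\in(0,1]$, so that $u_0=1$ and $u_k=1-\lambda$. Fix $j$ and set $u=u_{j-1}$, $d=\lceil\lambda/u\rceil$ and $x=\lambda/d$. Then $0\le u-x\le u^2/(\lambda+u)$. By (3),
$$u_j\le1-e^{-x}(1+x-u)=u-\int_0^xe^{-s}(u-s)\,ds\le u-\frac{u^2}{2}\,e^{-u}\Bigl(1-\frac{u^2}{(\lambda+u)^2}\Bigr).$$
Since $\lambda>0.48$, the factor multiplying $u^2/2$ is at least $1/6$. It is also $1-O(u)$, uniformly in $k$. Therefore
$$\frac1{u_j}-\frac1{u_{j-1}}\ge\max\Bigl\{\frac1{12},\ \frac12-O(u_{j-1})\Bigr\}.$$
The first bound gives $u_j\le12/j$. The second then gives $1/(1-\lambda_k)\ge k/2-O(\log k)$.

For the other direction, $g_j=1-\gamma_j$ satisfies $g_j=1-e^{-g_{j-1}}$. Thus $1/g_j=1/g_{j-1}+\frac12+O(g_{j-1})$. Also $g_j\le1-\lambda_j\le12/j$ for $j\ge2$. Hence $1/(1-\lambda_k)\le1/g_k\le k/2+O(\log k)$. ∎

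## IV. Attaining the Bound

**Theorem 3.** *For every $k\ge2$ there is a constant $C_k$ such that, for every real $U\ge1$ and every $P\ge1$, the minimum delay of a cooperative system satisfies*
$$\log_{\psi_k}P-3\ \le\ D_k(P)\ \le\ \log_{\psi_k}P+C_k .$$

The lower bound follows from Theorem 1, because $\lambda_k>0.48$ implies $(\ln\lambda_k)/\lambda_k>-2$.

For the upper bound it suffices to treat $U=1$. For larger $U$, regard chunk $c$ as generated at time $\lceil cU\rceil$ and insert dummy chunks at the unused integer times. This adds less than 1 to the delay. We may also assume that $P$ is large, since a bounded number of peers can be served along a chain.

### A. Case $k\le3$: unbalanced trees

Here $\psi_k=\phi_k$. It suffices to combine the trees of [1] with the interior-disjoint placement of [5].

In the infinite $k$-ary tree with serial delivery, take the $n$ earliest nodes and all their children. This tree has $kn+1$ nodes and is completed in time $\log_{\phi_k}n+O(1)$. Take $n=\lfloor(P-1)/k\rfloor$, and place $k$ copies of the tree on the same $kn+1$ peers, with disjoint sets of interior nodes. Chunk $c$ uses copy $c\bmod k$.

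An interior node has $k$ neighbors and works for $k$ consecutive time units once every $k$ chunks, so its transmissions never overlap. The fewer than $k$ remaining peers form a chain between the source and the roots.

### B. Case $k\ge4$: a balanced set of teams

The construction has three steps. We choose teams in proportions that sustain growth at rate $\lambda_k$. We then schedule them for one chunk. Finally, we combine copies of that schedule to carry the stream.

A *plan of rate $\mu>0$* is a finite set of teams $g$, all of whose pieces are positive, with weights $x_g>0$ summing to 1. It must satisfy two conditions.

**Balance.** For $j=1,\dots,k$,
$$\rho_j:=\sum_gx_g\sum_{i\in g:\,j_i=j}e^{\mu a_i}\;=\;\sum_gx_g\bigl(\#\{i\in g:j_i=j+1\}+\mathbf 1_{j=k}\bigr). \tag{6}$$

**Load.** If one member of each type $1,\dots,k$ is chosen from the teams of the plan, the chosen pieces have total size at least 2.

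Equation (6) says that senders of type $j$ are consumed as fast as they are produced. By downward induction on $j$, it implies $\rho_j>0$, so every type occurs in the plan.

**Lemma 2.** *For $k\ge4$ there is a plan of rate $\lambda_k$.*

*Proof.* Call a team *tight* if it costs exactly 1. A tight team has no piece of size zero, since deleting that member would bring the cost below 1.

*Balance.* For a team $g$, define $b(g)\in\mathbb R^k$ by
$$b_j(g)=\sum_{i:\,j_i=j}e^{\lambda a_i}-\#\{i:j_i=j+1\}-\mathbf 1_{j=k}.$$
Then $\langle b(g),V\rangle$ is the cost of $g$ minus $V_k$. The teams with at most $2/\eta$ members form a compact set $G$, and the tight teams form a closed subset $K$ of $G$.

Suppose that 0 is not in the convex hull of $b(K)$. Then some vector $Y$ satisfies $\langle b(g),Y\rangle>0$ on $K$, and hence on an open neighborhood of $K$. On the rest of $G$, $\langle b(g),V\rangle$ is bounded away from zero. So for small $\varepsilon>0$, the vector $V'=V+\varepsilon Y$ satisfies $\langle b(g),V'\rangle>0$ on all of $G$.

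Normalize so that $V'_k=1$. For small $\varepsilon$ the increments of $V'$ are at least $\eta/2$, so teams outside $G$ cost at least 1 at every nonnegative rate. By compactness, the strict inequalities on $G$ survive a small decrease of $\lambda$. This contradicts (1).

Thus 0 is a convex combination of finitely many vectors $b(g)$ with $g$ tight. This is (6).

*Load.* For each $j$, let $(j,a_j)$ be a member of a tight team. Changing the type of that member cannot lower the cost, so $c_{j'}(a_j)\ge c_j(a_j)$ for all $j'$. The choices $j'=j-1$ and $j'=j+1$ give
$$\Delta_{j-1}\ge\psi^{a_j}\Delta_j\quad(j>1),\qquad \psi^{a_j}\Delta_{j+1}\ge\Delta_j\quad(j<k).$$
So the $\Delta_j$ are nonincreasing, and $\psi^{a_1+\dots+a_{k-1}}\ge\Delta_1/\Delta_k$. By (2), $\Delta_1\ge z$ and
$$\Delta_k\le\frac{1-V_3}{k-3}\le\frac{1-z-z^2-z^3}{k-3}\le z^3 .$$
The last step requires $z+z^2+(k-2)z^3\ge1$. This follows from $z\ge e^{-\gamma_k}$, which gives the values below.

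| $k$ | 4 | 5 | 6–7 | 8–11 | $\ge12$ |
|---|---|---|---|---|---|
| $z$ exceeds | 0.5 | 0.48 | 0.45 | 0.42 | 0.3678 |

Hence $\Delta_1/\Delta_k\ge\psi^2$, and $a_1+\dots+a_{k-1}\ge2$. ∎

### C. Case $k\ge4$: distributing one chunk

**Lemma 3.** *Given a plan of rate $\mu$, there are a constant $L$ and schedules $H_0,H_1,\dots$ with the following properties. Schedule $H_R$ has $n(R)$ nodes. It delivers one chunk, without duplicate data, from an initial node holding it at time 0 to all the others.*

1. *Each node $v$ is either a leaf, which sends nothing, or an interior node. An interior node sends a total amount $s(v)\in[2,k]$ to $k$ neighbors, within a time window of length $L$.*
2. *All nodes hold the chunk by time $\mu^{-1}\ln n(R)+L$.*
3. *$n(R)\ge R$ and $n(R+1)\le n(R)+k$.*

*Proof.* For each team $g$ and each $r\ge1$, schedule a *run* of $g$ that ends at time $\mu^{-1}\ln(r/x_g)\ge0$ and delivers the chunk to a new node. Exactly $\lfloor x_ge^{\mu\tau}\rfloor$ runs of $g$ end by time $\tau$.

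A member $(j,a)$ *requests* a node of type $j$ at time $a$ before the end of the run. That node then uploads its piece at full rate. At its end, the run *releases* its receiver with type $k$, and each sender with its type lowered by one.

Let $B$ be the total number of members in the plan, and fix $j\ge1$. By (6), the number of type-$j$ requests up to time $\tau$ and the number of type-$j$ releases up to time $\tau$ both lie in $[\rho_je^{\mu\tau}-B,\ \rho_je^{\mu\tau}]$. Put $\theta(r)=\mu^{-1}\ln(r/\rho_j)$. The $r$-th request and the $r$-th release then both occur in $[\theta(r),\theta(r+B)]$.

Serve the first $B$ requests from a stock of $B$ nodes that hold the chunk at time $-1$ and have used no links. For $r>B$, serve request $r$ with the node of release $r-B$. That node is available by time $\theta(r)$, and it waits at most
$$\theta(r+B)-\theta(r-B)\le\mu^{-1}\ln(2B+1).$$
Pieces are positive, so a run depends only on runs that end strictly earlier. The assignment is therefore well defined.

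The $kB$ stock nodes are supplied beforehand by a path of $kB$ further nodes, starting at the initial node. Each path node sends the whole chunk to its successor and to one stock node. This takes constant time, and we shift the time origin accordingly.

To obtain $H_R$, keep the first $R$ runs in order of ending time. Then let every node built so far spend each of its unused links on sending the whole chunk to a new leaf, immediately after its last activity.

A node that is not a leaf sends $k$ pieces. At most one comes from a member of each type, and the others have size 1. The load condition gives $s(v)\ge2$, and the waiting times are bounded. This proves property 1.

The $R$-th run ends by time $\mu^{-1}\ln(R+B)$ before the shift, and $n(R)\ge R+B$. This proves property 2. Adding a run with $d$ members changes the number of nodes by $1+k-d\le k$, which proves property 3. ∎

### D. Case $k\ge4$: distributing the stream

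When $U=1$, the total upload capacity exceeds the total demand by only one stream. Almost every peer must therefore upload useful data almost all the time. Interior nodes of $H_R$ have no free links, so they must do this on the links they already use. We need the following variant of the alias method [6].

**Lemma 4.** *Suppose $n$ suppliers each have capacity $C$, and there are at most $2n$ divisible demands of total size at most $nC$. Then all demands can be met with each supplier contributing to at most three of them.*

*Proof.* Pad with zeros and sort the demands as $d_1\le\dots\le d_{2n}$. Then $d_1+d_2\le C$. If $d_{2n-1}+d_{2n}\le C$, give two demands to each supplier.

Otherwise take the largest $i$ with $d_i+d_{i+1}\le C$. One supplier meets $d_i$ and $d_{i+1}$, and spends the rest of its capacity on $d_{i+2}$. This exhausts it, because $d_{i+1}+d_{i+2}>C$. There remain $2n-2$ demands of total size at most $(n-1)C$, and induction applies. ∎

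Together with Lemma 2, the next result completes the proof of Theorem 3.

**Proposition 1.** *Let $k\ge4$ and $U\ge1$, and fix a plan of rate $\mu$. For every $P$ there is a cooperative system with $P$ peers and delay at most $\mu^{-1}\ln P+O(1)$, where the constant depends only on the plan. If all pieces in the plan have size $\frac12$ or $1$, no peer obtains a chunk from more than two senders.*

*Proof.* As explained above, we may take $U=1$ and $P$ large. Fix an integer $h\ge k$ with $m=2h+1\ge L$. Take the largest $R$ with $m(n(R)+2)\le P$, and write $H=H_R$ and $n=n(R)$.

Use $mn$ peers to form $m$ copies of $H$. Let $(v,i)$ denote node $v$ in copy $i\in\mathbb Z_m$. Another $2m$ peers form a $2\times m$ grid. By Lemma 3, fewer than $mk$ peers remain. They form a chain from the source to a corner of the grid in column 0.

Divide the stream into blocks of $m$ consecutive chunks, indexed within each block by $\mathbb Z_m$. We first describe the transmissions for one block, checking that each node uploads at most $m$ units to at most $k$ neighbors. Timing comes last.

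*Entry.* Chunk $i$ passes down the chain. It then follows a Hamiltonian path of the grid that ends in column $i$. This path zigzags through columns $0,\dots,i-1$, follows its current row to the last column, and returns along the other row to column $i$. Its last node sends the chunk to the initial node of copy $i$.

The source and every chain or grid node thus send each chunk once. A grid node has at most $3+1\le k$ neighbors.

*Fast phase.* Copy $i$ distributes chunk $i$ according to $H$. Afterwards, peer $(v,i)$ lacks the two *arcs* of chunks $\{i-h,\dots,i-1\}$ and $\{i+1,\dots,i+h\}$.

*A binary forest in $H$.* A set $X$ of interior nodes of $H$ sends at least $2|X|$ units, and each node receives at most one unit. So $X$ has at least $2|X|$ out-neighbors. By Hall's theorem, each interior node can be assigned two of its out-neighbors as *children*, with no node assigned twice.

Completion times increase along the links of $H$, so this defines a spanning forest. Let $n_I$, $n_L$ and $n_0$ be its numbers of interior nodes, leaves and roots. An isolated node counts as both a leaf and a root. Counting edges gives
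$$n_L=n_I+n_0 .$$

Define the *own arc* of $(v,i)$ to be $\{i-h,\dots,i-1\}$ if $v$ has even depth in the forest, and $\{i+1,\dots,i+h\}$ otherwise. Call the remaining one its *other arc*. Within each copy, a parent's own arc is the other arc of its children.

*Completion.* The missing chunks are delivered in three steps.

- **Step A.** Let $v$ be a leaf of even depth. Each chunk $i$ travels along $(v,i)\to(v,i+1)\to\dots\to(v,i+h)$. For a leaf of odd depth, it travels $h$ hops in the opposite direction. Every copy of a leaf now holds its own arc. It has used one link and $h$ units of upload.
- **Step B.** The leaves meet the demands listed below.
- **Step C.** Each interior peer $(v,i)$ sends its own arc to its first child in copy $i$. To its second child it sends the same arc, except for a fixed part of size $s(v)-1\le h$. It uses no new link, and its total upload is $s(v)+2h-(s(v)-1)=m$.

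For Step C to be possible, and for every peer to end with the whole block, Step B must deliver:

- to each interior peer, its own arc;
- to each copy of a forest root, its other arc;
- to each second child, the part omitted in Step C.

Fix one of the $m$ arcs, say $J$. Each node of $H$ has exactly one copy whose own arc is $J$, and exactly one whose other arc is $J$. So $n_L$ leaf peers have own arc $J$, each with $m-h=h+1$ units of upload left. The demands associated with $J$ number $2n_I+n_0\le2n_L$. Since $\sum_vs(v)=n-1$, their total size is
$$h(n_I+n_0)+\sum_{v\text{ interior}}(s(v)-1)=hn_L+(n-1)-n_I=(h+1)n_L-1 .$$
By Lemma 4, these leaves can meet the demands with three more links each. A leaf therefore has at most $4\le k$ neighbors. All blocks use the same links.

*Timing.* Divide time into frames of length $m$, so that one block is generated per frame. Each block passes through the following stages:

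1. one frame for each entry hop, at most $mk+2m+1$ frames in total;
2. $\lceil(\mu^{-1}\ln n+L)/m\rceil$ frames for the fast phase, which follows the timing of $H$ exactly;
3. $h$ frames for Step A, one for Step B and one for Step C.

A node's fast transmissions for successive blocks are shifted by $m\ge L$. They do not overlap, and they occupy at most $s(v)$ time units of any frame.

Every other transmission uses only chunks that the sender holds completely at the start of the frame. It can therefore be placed anywhere in the sender's remaining time in that frame. Each transmission of the one-block description occurs at most once per frame, so a node's load in a frame is at most $m$. The schedule is feasible, and its delay is at most $\mu^{-1}\ln P+O(1)$.

Finally, suppose all pieces of the plan have size $\frac12$ or 1. Then all amounts above, including those produced by Lemma 4, are multiples of $\frac12$. We may take every transmitted part to be a union of half-chunks, so each copy of a chunk has at most two senders. ∎

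## V. Performance Evaluation

An explicit plan already beats the Fibonacci constant. In it, each node sends half-chunks on its first $k-2$ links and whole chunks on its last two.

Put $a_1=a_2=1$, $a_j=\frac12$ for $j\ge3$, and $\sigma_j=a_j+\dots+a_k$, with $\sigma_{k+1}=0$. Let $\chi_k>1$ solve
$$\sum_{j=1}^ka_j\,\chi_k^{-\sigma_j}=1. \tag{7}$$

**Corollary 1.** *For $k\ge4$ and $U\ge1$, delay $\log_{\chi_k}P+O_k(1)$ is achievable with at most two senders for each copy of a chunk. Moreover $\chi_4>\phi_4$, and $\chi_k>2$ for all $k\ge5$.*

*Proof.* Let team $j$ consist of $1/a_j$ members $(j,a_j)$, with weight $a_j\chi_k^{-\sigma_j}$. At rate $\ln\chi_k$, both sides of (6) equal $\chi_k^{-\sigma_{j+1}}$. The load condition holds because $a_1+a_2=2$. Proposition 1 therefore applies.

Solving (7) gives $\chi_4>1.967>\phi_4$. Let $\ell_k$ be the left side of (7) with $\chi_k$ replaced by 2. Then $\ell_2=\frac34$ and $\ell_{k+1}=(\frac12+\ell_k)/\sqrt2$. Hence $\ell_5>1.04$, and $\ell_k>1$ for all $k\ge5$ by induction. The left side of (7) is decreasing in $\chi_k$, so $\chi_k>2$. ∎

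The table compares the single-sender constant with the bounds $\chi_k\le\psi_k\le e^{\gamma_k}$.

| $k$ | 4 | 5 | 6 | 8 |
|---|---|---|---|---|
| One sender, $\phi_k$ | 1.928 | 1.966 | 1.984 | 1.996 |
| Half-chunks, $\chi_k$ (rounded down) | 1.967 | 2.066 | 2.130 | 2.199 |
| Upper bound $e^{\gamma_k}$ (rounded up) | 1.990 | 2.080 | 2.149 | 2.251 |

First, a single-sender system grows at most like $2^t$ however many neighbors it has. Five neighbors and half-chunks exceed that rate. As $k\to\infty$, unrestricted cooperation multiplies the leading term of the delay by $\ln2\approx0.69$.

Second, additional neighbors stay useful for much longer under cooperation. Suppose the leading term of the delay must be within a factor $1+\varepsilon$ of its limit as $k\to\infty$. A single-sender system needs only $\log_2(1/\varepsilon)+O(1)$ neighbors, because $2-\phi_k=\Theta(2^{-k})$. By Theorem 2, a cooperative system needs $(2+o(1))/\varepsilon$ neighbors to come that close to its own, smaller, limit.

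These comparisons are asymptotic in $P$. The additive constant in Proposition 1 is large, and we have not optimized it.

## VI. Related Work

Generalized Fibonacci numbers appear in lower bounds for broadcasting one message in bounded-degree graphs [7], [8]. For streams, Liu [3] obtained the doubling bound with no neighbor limit, and Bianchi et al. [1] obtained the Fibonacci bound with $k$ neighbors. Jiang, Zhang, Chen and Chiang [9] achieve minimum delay and maximum rate together under a fan-out bound, using trees. In these results each copy of a chunk has one sender.

The closest work on cooperation is by Mathieu [4], whose many-to-one model is ours without the neighbor limit. He shows that the optimal delay for one chunk is a harmonic sum in the homogeneous case, and credits that expression, as a lower bound, to Liu. He also adapts single-chunk schedules to streams when bandwidth is over-provisioned. Our results add the neighbor limit and need no over-provisioning. Letting $k$ grow slowly with $P$ in Theorems 2 and 3 also shows that the single-chunk delay $(1+o(1))\ln P$ is achievable for a whole stream at $U=1$. We know of no earlier determination of the cooperative growth rate under a neighbor limit.

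Several of our tools are classical. The duality between prices and balanced growth in (1) and Lemma 2 is that of von Neumann's expanding economy [10]. Assigning chunks to structures with disjoint interiors follows SplitStream [5]. Lemma 4 adapts the idea of Walker's alias method [6].

## VII. Conclusions

We determined, up to an additive constant depending on $k$, the minimum delay of homogeneous chunk-based streaming with $k$ neighbors and cooperating senders. The Fibonacci growth rate is forced by store-and-forward delivery and the neighbor limit only when $k\le3$. For every larger $k$ it can be exceeded, even with two senders per chunk and no spare bandwidth. The optimal constant $\psi_k$ tends to $e$ rather than 2. The best additive constant, and the effect of limited downlinks, remain open.
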